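# Pairwise Cumulant Measures Find the Causal Direction in Snapshots of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise measures of causal direction of Hyvärinen and Smith (2013) were derived for an instantaneous linear model. Their main application, however, is to simultaneous readings of a filtered dynamical system, where that model does not hold. We ask whether the measures are still correct there. For a first-order linear connection, we prove that the skewness-based measure is correct for all time constants, all connection strengths and all independent disturbances. The common filter can be any unknown Pólya frequency function of order three. The input can be white, temporally aggregated, or a switching process. The result follows from a sharp bound on a ratio of cross-cumulants that depends on the correlation coefficient only. The kurtosis-based measure is likewise correct for white input. In contrast, the exact likelihood ratio, which these measures were meant to approximate, can choose the wrong direction. We also give guarantees for networks with cycles and for arbitrary delays.

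**Keywords:** causal direction, cumulants, dynamical system, temporal aggregation, total positivity

## 1. Introduction

In the linear non-Gaussian acyclic model, or LiNGAM (Shimizu et al., 2006), an effect is a multiple of its cause plus an independent disturbance. Hyvärinen and Smith (2013) proposed to orient a pair of variables by the likelihood ratio of the two possible models. To analyze its approximations, they introduced two cumulant-based measures and proved that these have the right sign under LiNGAM. A related third-order measure is due to Dodge and Rousson (2001).

Their main application was to simulated functional magnetic resonance imaging (fMRI) data (Smith et al., 2011). These data come from a differential equation with randomly switching inputs, observed through a slow haemodynamic response. The effect then depends on the whole past of the cause, so the regression residual is not independent of the regressor. The measures nevertheless performed very well. It is natural to ask whether this happened only because the simulated connections were fast enough to look instantaneous.

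Existing theory covers two special situations. Gong et al. (2017) showed that a temporally aggregated autoregression approaches an instantaneous model as the window becomes infinitely long; see also Fan et al. (2024). Recke and Hansen (2026) showed that single-time cumulants generically identify the drift matrix of a Lévy-driven linear system up to scale. Their result recovers a whole network, but its equations require white inputs and direct observation of the state. Neither theory covers an unknown filter whose time scale is comparable to that of the dynamics. Experiments indicate that filtering can matter greatly (Ramsey et al., 2014).

Here we show that the cumulant-based measures do not need fast connections. For a standardized cause $x$ and effect $y$ with correlation $\rho$, we prove

$$\left|\frac{E\{xy^2\}}{E\{x^2y\}}\right|\le\frac{2|\rho|}{1+\rho^2}<1$$

over an infinite-dimensional class of filters, with no exceptional parameter values. No filter or time constant has to be estimated. The reason for this success is different from the one in LiNGAM, and criteria based on the independence of residuals can fail in the same model.

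Section 2 contains the main theorems, and Section 3 shows the failure of the likelihood ratio. Networks are treated in Section 4 and delays in Section 5. Section 6 summarizes the guarantees and their limits.

## 2. Finding Causal Direction Between Two Coupled Processes

We set up the model in Sections 2.1 and 2.2 and prove a comparison lemma in Section 2.3. It is applied to skewed and sparse variables in Sections 2.4 and 2.5. Sections 2.6 and 2.7 interpret the results and examine the assumptions.

### 2.1 Problem Definition

Consider the stationary system

$$\dot z_1=-az_1+u,\qquad \dot z_2=-bz_2+cz_1+v, \tag{1}$$

where $a,b>0$, $c\ne0$, and the inputs $u,v$ are independent and centered. Both states are observed through the same filter $\psi$, as $X=\psi*z_1$ and $Y=\psi*z_2$. Write $e_a(t)=e^{-at}1_{t>0}$ and $F=\psi*e_a$. Then

$$X=F*u,\qquad Y=c\,e_b*X+D, \tag{2}$$

where $D$ is independent of $u$.

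We take (2) as the definition of $x\to y$. The disturbance $D$ is centered and has the moments that occur below, but is otherwise arbitrary. We observe only the joint distribution of $x=X(0)/\sigma_X$ and $y=Y(0)/\sigma_Y$, where $\sigma$ denotes standard deviation. Let $\rho=E\{xy\}$, and let $\eta=1-\sigma_D^2/\sigma_Y^2$ be the share of the variance of $Y$ that comes from $X$.

The measures of Hyvärinen and Smith (2013) are

$$\tilde R_{c3}=\rho E\{x^2y-xy^2\},\qquad \tilde R_{c4}=\rho E\{x^3y-xy^3\}.$$

For positive skewness or kurtosis, respectively, a positive value is read as $x\to y$. Define

$$q_3=\frac{E\{xy^2\}}{E\{x^2y\}},\qquad q_4=\frac{\mathrm{cum}(x,y,y,y)}{\mathrm{cum}(x,x,x,y)},$$

so that

$$\tilde R_{c3}=\rho E\{x^2y\}(1-q_3),\qquad \tilde R_{c4}=\rho\,\mathrm{cum}(x,x,x,y)(1-q_4). \tag{3}$$

Under LiNGAM, $q_3=\rho$ and $q_4=\rho^2$.

### 2.2 Filters and Inputs

We assume that $F$ is a *Pólya frequency function of order three* (PF$_3$). This means that $0<\int F<\infty$ and

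$$\det[F(s_i-t_j)]_{i,j=1}^r\ge0\quad\text{for } r\le3,\quad s_1<\dots<s_r,\quad t_1<\dots<t_r.$$

We use the following classical facts (Karlin, 1968; see also Khare, 2020). PF$_3$ functions are log-concave, and hence bounded with exponentially decaying tails. The class is closed under convolution, translation, reflection and scaling. It contains the Gaussian densities and the gamma kernels $t^\alpha e^{-t}1_{t>0}$ with $\alpha=0$ or $\alpha\ge1$.

Thus $\psi$ may be absent, or it may be any cascade of leaky integrators, Gaussian smoothers and such gamma-shaped responses.

The input is of one of three types, always with $\kappa_2>0$ and finite third moments.

1. *White input.* Here $u$ is the derivative of a centered Lévy process, such as a train of Poisson impulses. At any fixed time, $\mathrm{cum}(f_1*u,\dots,f_m*u)=\kappa_m\int f_1\cdots f_m$.

2. *Aggregated input.* Here $u=1_{[0,\tau]}*u_0$, with $u_0$ white and $\tau>0$. Since convolutions commute, this also describes summing both observed signals over a window of length $\tau$.

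3. *Markov input.* Here $u$ is a stationary, time-reversible Markov process with $E\{u(t)\mid u(0)\}=e^{-\lambda t}u(0)$ for $t\ge 0$, where $\lambda>0$. Examples are the centered two-state switching process, which drives the fMRI simulations, and the centered immigration-death process.

For a Markov input, conditioning on the middle time point gives, for $t_1\le t_2\le t_3$,

$$E\{u(t_1)u(t_2)\}=\kappa_2e^{-\lambda(t_2-t_1)},\qquad E\{u(t_1)u(t_2)u(t_3)\}=\kappa_3e^{-\lambda(t_3-t_1)}. \tag{4}$$

### 2.3 A Comparison Lemma

Call a function *regular* if it is the convolution of a PF$_3$ function with a Gaussian density. A regular function is PF$_3$, positive and analytic, and all its derivatives decay exponentially.

The next lemma combines a classical convexity property of PF$_3$ functions (compare Weinberger, 1983) with the comparison method of Karlin and Novikoff (1963).

**Lemma 1** *Let $p$ be regular, and let $W$ be bounded and continuous with $\int Wp=\int Wp'=0$. Then $\int Wp''\le0$ under either of the following conditions:*

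*(i) the set $\{W>0\}$ is a non-empty bounded interval;*

*(ii) $p'/p$ is bounded, and $\int_{-\infty}^tWp'\le0$ for all $t$.*

**Proof** Put $\ell=p'/p$ and $\Phi=-p''/p$. The function $\ell$ is non-increasing, analytic and non-constant, so it is strictly decreasing.

In the determinant condition, take $(t_1,t_2,t_3)=(0,\epsilon,2\epsilon)$, form divided differences of the columns, and let $\epsilon\to0$. For $s_1<s_2<s_3$, the matrix with rows $(p,-p',p'')(s_i)$ therefore has a non-negative determinant. So does the matrix with rows $(1,-\ell,-\Phi)(s_i)$. This says that $\Phi$ is a concave function of $\ell$.

We must show that $\int Wp\,\Phi\ge0$. By assumption, affine functions of $\ell$ integrate to zero against $Wp$.

Under (i), subtract from $\Phi$ the affine function of $\ell$ that agrees with it at the two ends of the interval. The difference is non-negative inside the interval and non-positive outside. Its product with $Wp$ is thus non-negative everywhere.

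Under (ii), let $M(t)=\int_{-\infty}^tWp$ and

$$\Lambda(t)=\int Wp\,(\ell-\ell(t))_+=\int_{-\infty}^tWp'-\ell(t)M(t).$$

Then $\Lambda\le0$ at every zero of $M$, and $\Lambda\to0$ at $\pm\infty$. Since $\Lambda'=-\ell'M$, the function $\Lambda$ is monotone on each interval where $M\neq0$. Hence $\Lambda\le0$ everywhere.

It follows that both $(\ell-r)_+$ and $(r-\ell)_+$ have non-positive integrals against $Wp$, for every $r$ in the range of $\ell$. The concave function $\Phi$ equals a tangent line minus a positive mixture of these functions. Fubini's theorem applies because $Wp$, $Wp'$ and $Wp''$ are integrable, and it gives the claim. ■

### 2.4 Skewed Variables

The following theorem is our main result.

**Theorem 1** *Assume (2), with $F$ in PF$_3$ and any of the three inputs, and let $\kappa_3\ne0$. Then $0<|\rho|<1$ and*

$$0<\frac{q_3}{\rho}\le\frac{2}{1+\rho^2}. \tag{5}$$

*Consequently,*

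$$\mathrm{sign}(\mathrm{skew}(x))\,\tilde R_{c3}\ \ge\ \big|\rho E\{x^2y\}\big|\,\frac{(1-|\rho|)^2}{1+\rho^2}\ >\ 0. \tag{6}$$

*The upper bound in (5) is attained for every such value of $\rho$.*

**Proof** Choose the time unit so that $b=1$. Put $S=e_1*X$, so that $X=S+\dot S$ and $Y=cS+D$. All kernels are non-negative, so $E\{S^3\}$ and $E\{X^3\}$ have the sign of $\kappa_3$. Define

$$I=\frac{E\{\dot S^2\}}{E\{S^2\}},\qquad J=\frac{E\{S\dot S^2\}}{E\{S^3\}}.$$

We have $I>0$. Otherwise $S$ would be constant in time, whereas its autocovariance tends to zero.

Stationarity gives $E\{S\dot S\}=E\{S^2\dot S\}=0$, and hence

$$E\{XS\}=E\{S^2\},\qquad E\{X^2\}=(1+I)E\{S^2\},$$
$$E\{XS^2\}=E\{S^3\},\qquad E\{X^2S\}=(1+J)E\{S^3\}.$$

The disturbance contributes nothing to cross-cumulants. Therefore

$$\frac{c\,\sigma_X}{\sigma_Y}=\rho(1+I),\qquad \rho^2(1+I)=\eta\le1,\qquad q_3=\rho\,\frac{1+I}{1+J}. \tag{7}$$

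In particular $0<|\rho|<1$. We shall prove that

$$2J\ge I. \tag{8}$$

Then $q_3/\rho\le2(1+I)/(2+I)$, and $1+I\le\rho^{-2}$ gives (5). Since $\rho E\{x^2y\}$ has the sign of $\kappa_3$, (6) follows from (3).

It suffices to prove (8) for regular $F$. Indeed, convolutions of $F$ with narrowing Gaussian densities converge to $F$ in $L^1$ and $L^4$, so the joint moments of $X$ and $S$ that determine $I$ and $J$ converge.

*White input.* Let $g=F*e_1$ and $\alpha=\int g^3/\int g^2$. Integration by parts shows that (8) is equivalent to

$$\int(g^2-\alpha g)g''\le0. \tag{9}$$

The function $W=g^2-\alpha g$ is orthogonal to $g$ and $g'$. It is positive exactly on the non-empty bounded interval $\{g>\alpha\}$. Lemma 1(i) gives (9).

*Aggregated input.* Let $p=F*e_1$ and $g(t)=\int_{t-\tau}^tp$, so that $S=g*u_0$. We again need (9), but $g$ need not be PF$_3$. We apply the lemma to $p$ instead, with

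$$W(t)=\int_t^{t+\tau}(g^2-\alpha g).$$

By Fubini's theorem, $\int Wp^{(k)}=\int(g^2-\alpha g)g^{(k)}$ for $k=0,1,2$. Thus only condition (i) remains to be checked.

We have $\{W>0\}=\{r>\alpha\}$, where $r(t)=\int_t^{t+\tau}g^2\big/\int_t^{t+\tau}g$. Differentiation gives

$$r'(t)\int_t^{t+\tau}g=\big[g(t+\tau)-g(t)\big]\big[g(t+\tau)+g(t)-r(t)\big].$$

For $s\in[t,t+\tau]$, we have $g(s)\le\int_{t-\tau}^{t+\tau}p=g(t)+g(t+\tau)$. Since $r(t)$ is an average of these values $g(s)$, the second bracket is non-negative, and $r\to0$ at $\pm\infty$.

The first bracket changes sign once, from plus to minus, because $g$ is log-concave as a convolution of log-concave functions. Hence $r$ is unimodal, and $\{W>0\}$ is a bounded interval. It is non-empty because $\int Wp=0$ and $W<0$ near infinity.

*Markov input.* Write $S=G*u$ with $G$ regular. Inequality (8) is a statement about $S$ that is invariant under changes of the time unit, so we may now take $\lambda=1$.

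Let $h=G*\tfrac12e^{-|t|}$. This function is regular, since $\tfrac12e^{-|t|}$ is the convolution of $e_1$ with its reflection. We have $G=h-h''$ and

$$(h-h')(t)=\int_{s<t}G(s)e^{s-t}ds,\qquad (h+h')(t)=\int_{s>t}G(s)e^{t-s}ds.$$

In particular $|h'|<h$. Using (4), ordering the time points and integrating by parts, we get

$$E\{S^2\}=2\kappa_2Q,\qquad Q=\int Gh=\int(h^2+h'^2),$$
$$E\{S^3\}=6\kappa_3P,\qquad P=\int G(h^2-h'^2)=\int h(h^2+h'^2).$$

These identities also hold for signed kernels. Replace $G$ by $G-\epsilon G''$, which replaces $S$ by $S-\epsilon\ddot S$, and differentiate at $\epsilon=0$. Stationarity gives $E\{S\ddot S\}=-E\{\dot S^2\}$ and $E\{S^2\ddot S\}=-2E\{S\dot S^2\}$, so

$$I=-\frac1Q\int Gh'',\qquad 2J=-\frac1{3P}\int wh'',\qquad\text{where } w=2Gh+h^2-h'^2.$$

Put $\theta=3P/Q$ and $W=w-\theta G$. Then $\int Wh''=-3P(2J-I)$. Also $\int Wh=0$, because $\int wh=3P$. From $(h^2-h'^2)'=2Gh'$ we obtain

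$$\int_{-\infty}^tWh'=\big(h(t)^2-h'(t)^2\big)\big(h(t)-\theta/2\big).$$

Thus $\int Wh'=0$, and Lemma 1(ii) proves (8) provided that $\max h\le\theta/2$.

To verify this, scale $G$ so that $\max h=1$. The required inequality becomes

$$3P-2Q=\int(3h-2)(h^2+h'^2)\ge0.$$

On either side of the mode, substitute $\xi=h(t)$ and write $L=|h'|/h$. That side contributes

$$\int_0^1(3\xi-2)\,\xi\,\omega(\xi)\,d\xi,\qquad \omega=L+1/L.$$

By log-concavity, $L$ decreases as $\xi$ increases. Since $L<1$, the function $\omega$ increases. Because $\int_0^1(3\xi-2)\xi\,d\xi=0$, we may replace $\omega(\xi)$ by $\omega(\xi)-\omega(2/3)$, which makes the integrand non-negative. This completes the proof of (8).

*Equality.* Take a white input, $F=e_a$, $D=0$ and $g=F*e_1$. Integrating the derivatives of $Fg$ and $Fg^2$ over $(0,\infty)$ gives $I=a$ and $J=a/2$. By (7), $\rho^2=1/(1+a)$, and equality holds in (5). ■

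Theorem 1 gives $|E\{xy^2\}|<|E\{x^2y\}|$ under $x\to y$, and the opposite inequality under $y\to x$. The direction is therefore identifiable from the single-time distribution throughout this class. The measure of Dodge and Rousson (2001), which compares the squares of these two moments, is correct as well.

### 2.5 Sparse Variables

The fourth-order measure has a similar guarantee for white input.

**Theorem 2** *Assume (2), with $F$ in PF$_3$ and a white input with $0<\kappa_4<\infty$. Then $0<q_4\le\eta$. Hence $\tilde R_{c4}\ge0$, with strict inequality whenever $\sigma_D>0$.*

**Proof** As before, take $b=1$ and assume that $f=F$ is regular. Let $g=f*e_1$, scaled so that $\int g^2=1$. Then $f=g+g'$, $\int fg=1$ and $\int f^2=1+I$.

Write $M_j=\int f^jg^{4-j}$. By (7),

$$q_4=\eta(1+I)M_1/M_3,$$

so we must show that $M_3\ge(1+I)M_1$. We have $M_0=M_1$, and the Cauchy–Schwarz inequality then gives $M_1\le M_2\le M_3$. We may therefore assume that $M_2<(1+I)M_1$.

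Define

$$\beta=(M_2-M_1)/I\ge0,\qquad \alpha=M_1-\beta>0,\qquad W=fg^2-\alpha g-\beta f.$$

These choices give $\int Wg=\int Wf=0$, and hence $\int Wg'=0$. Moreover,

$$\{W>0\}=\Big\{\frac{\alpha}{fg}+\frac{\beta}{g^2}<1\Big\}.$$

The function in braces is convex, because $f$ and $g$ are log-concave, and it tends to infinity in both directions. The set is thus a bounded interval, non-empty because $\int Wg=0$. Lemma 1(i) yields

$$0\ge\int Wg''=\int Wf'=-\int f^2gg'+\alpha\int fg'=M_2-M_3+\alpha I=(1+I)M_1-M_3.$$

The claim about $\tilde R_{c4}$ follows from (3). ■

### 2.6 Intuitive Interpretation and Noise-Tolerance

A small amount of extra Gaussian smoothing changes $S$ into $S+\epsilon\ddot S$, to first order. The logarithmic derivative of its absolute skewness at $\epsilon=0$ is $-3(2J-I)$. Inequality (8) therefore says that further smoothing cannot make the signal more skewed. This property takes over the role that independence of the residual has in LiNGAM.

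The noise-tolerance noted by Hyvärinen and Smith carries over. Adding independent noises of equal variance to $x$ and $y$ changes neither $q_3$ nor $q_4$, so the signs of the measures are preserved.

### 2.7 Role of the Assumptions

The following examples use $D=0$, $c>0$ and $\kappa_3,\kappa_4>0$. Their inequalities are strict, so they persist for small disturbances.

*Order three cannot be lowered to order two.* Take a white input and $F(t)=(1-t^2)_+$, which is log-concave, that is, PF$_2$. As $b\to\infty$,

$$b^2I\to\frac{\int F'^2}{\int F^2}=\frac52,\qquad b^2J\to\frac{\int FF'^2}{\int F^3}=\frac76.$$

By (7), $q_3^2=1+1/(6b^2)+o(b^{-2})$, so the direction is reversed for large $b$.

*The connection must be direct and the filter common.* Let $X$ and $Y$ respond to a white input by $e^{-t}$ and $t^2e^{-t}$ on $t>0$. This arises from a hidden intermediate node, or from an extra filter on $Y$. Direct integration gives $q_3^2=32/27>1$.

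*Theorem 2 does not extend to aggregation.* Let $b=1$, and let $X$ respond to a white input by $1_{[0,\tau]}$. Up to exponentially small terms,

$$q_4=\frac{\tau(\tau-11/6)}{(\tau-1)^2},$$

which exceeds one for large $\tau$. By continuity, the same holds for an aggregated input and a sufficiently narrow $F$ in PF$_3$.

## 3. Failure of the Likelihood Ratio

Let $d$ and $e$ be the standardized residuals from regressing $y$ on $x$ and $x$ on $y$. The population likelihood ratio of Hyvärinen and Smith (2013, Equation 2) is

$$R=-H(x)-H(d)+H(y)+H(e),$$

where $H$ is differential entropy. It prefers the direction in which regressor and residual have the smaller mutual information. One might expect it to be correct whenever its cumulant approximations are. This is false even without a filter, with equal time constants and identically distributed inputs.

**Theorem 3** *In (1), let $a=b=1$, $c=2$ and $(X,Y)=(z_1,z_2)$. Let each input be the derivative of a centered Poisson process of rate $n$ plus an independent Brownian motion of variance $n$ per unit time. Then $\tilde R_{c3}>0$ and $\tilde R_{c4}>0$ for every integer $n\ge1$, whereas*

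$$R=-\frac{11}{17496\,n}+o(1/n).$$

**Proof** The first claim follows from Theorems 1 and 2.

For the second, we use the entropic expansion of Bobkov et al. (2013). If a standardized variable $\zeta$ has finite entropy and a finite fourth moment, the standardized sum of $n$ independent copies has entropy

$$\tfrac12\log(2\pi e)-\frac{(E\{\zeta^3\})^2}{12n}+o(1/n).$$

Each of $x,d,y,e$ is such a sum of copies of its version at $n=1$. These versions have all moments, and their Gaussian components ensure finite entropy.

The residuals are proportional to $Y-X$ and $3X-Y$. In the table, $m_k$ is the sum of the integrals of the $k$-th powers of the two impulse responses.

| Variable | Responses to $u$ and $v$ | $m_2$ | $m_3$ | $3^9m_3^2/m_2^3$ |
|---|---|---|---|---|
| $X$ | $e^{-t},\ 0$ | $1/2$ | $1/3$ | $17496$ |
| $Y-X$ | $(2t-1)e^{-t},\ e^{-t}$ | $1$ | $10/27$ | $2700$ |
| $Y$ | $2te^{-t},\ e^{-t}$ | $3/2$ | $25/27$ | $5000$ |
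| $3X-Y$ | $(3-2t)e^{-t},\ -e^{-t}$ | $3$ | $128/27$ | $16384$ |

At $n=1$ we have $\kappa_3^2/\kappa_2^3=1/8$. Hence

$$nR\to\frac{17496+2700-5000-16384}{96\cdot3^9}=-\frac{11}{17496}.\qquad ■$$

Weakening independence to mean independence, as in Mesters et al. (2026), does not remove the problem. Stationarity gives the standard balance relation $E\{\phi(S)\dot S\}=0$ for every bounded continuous $\phi$. Thus $E\{X\mid S\}=S$, and for $D=0$ we have $E\{x\mid y\}=\rho y$. The residual in the *wrong* direction is then exactly mean independent of its regressor.

The residual in the correct direction need not be. In the equality example of Theorem 1, $E\{X^2S\}/E\{X^3\}=1/(1+2a)$, whereas the regression coefficient of $S$ on $X$ is $1/(1+a)$.

## 4. Orienting a Network with More Than Two Variables

We now consider the task in the fMRI experiments, which is to orient connections whose existence is known.

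### 4.1 Model Definition

Let $\dot{\mathbf z}=\mathbf A\mathbf z+\mathbf u$, where $\mathbf A$ is stable and has non-negative off-diagonal entries. There is a connection $i\to j$ when $a_{ji}>0$, and cycles are allowed. The inputs are independent, and each is white or Markov with $\kappa_3\ge0$.

We observe $X_i=\psi*z_i$, with standard deviation $\sigma_i$. In this section, $\psi$ is absent or is *any* non-negative integrable filter, which includes aggregation. For a connection $i\to j$, let $x,y$ be the standardized values of $X_i,X_j$.

Markov inputs can be reduced to white ones in linear inequalities between third cumulants. Indeed, (4) and the identity $e^{-\lambda r}=\lambda^2\int_0^\infty e^{-\lambda\tau}(\tau-r)_+d\tau$ give

$$\mathrm{cum}(f_1*u,f_2*u,f_3*u)=\kappa_3\lambda^2\int_0^\infty e^{-\lambda\tau}\int\prod_{k=1}^3(f_k*1_{[0,\tau]})\,dt\,d\tau. \tag{10}$$

### 4.2 Unconfounded Connections

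Call $i\to j$ *unconfounded* if, after its deletion, $i$ and $j$ have no common ancestor. Each node counts as its own ancestor. Both nodes may still have other parents and lie on feedback loops.

The long-run gain of such a connection is $\beta=a_{ji}[-\mathbf A^{-1}]_{jj}$, and its standardized gain is $\gamma=\beta\sigma_i/\sigma_j$. In an instantaneous model, $\gamma$ would equal $\rho$.

**Theorem 4** *Let $i\to j$ be unconfounded. If $\mathrm{skew}(x)>0$, then $0<q_3\le\gamma$. If all inputs are white with finite fourth moments and $\mathrm{kurt}(x)>0$, then $0<q_4\le\gamma^2$. The corresponding measure is therefore correct when $\gamma<1$.*

**Proof** Let $V$ be the set of ancestors of $j$ after the deletion. Every closed walk through $j$ stays in $V$. Hence $X_j=k*X_i+D$, where $k(t)=a_{ji}[e^{\mathbf At}]_{jj}1_{t>0}$ has integral $\beta$. The process $D$ depends only on inputs in $V$, so it is independent of $X_i$.

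Let $f\ge0$ be a non-zero response of $X_i$ to one input, and put $g=k*f/\beta$. Eliminating the nodes of $V'=V\setminus\{j\}$ gives

$$g'=a_{jj}g+r*g+\frac{a_{ji}}\beta f,\qquad r(t)=\mathbf A_{jV'}e^{\mathbf A_{V'V'}t}\mathbf A_{V'j}1_{t>0}\ge0.$$

The function $r$ is integrable, because the exponential in it is dominated entrywise by a submatrix of $e^{\mathbf At}$. Integrating the equation and using $\int g=\int f$ gives $a_{jj}=-\int r-a_{ji}/\beta$. Thus

$$\frac{a_{ji}}\beta(f-g)=g'+g\int r-r*g.$$

Multiply by $g^{m-1}$ and integrate. Hölder's inequality gives $\int g^{m-1}(r*g)\le\int r\int g^m$, so $\int g^{m-1}(f-g)\ge0$ for $m=3,4$. Now

$$f^2g-fg^2=g(f-g)^2+g^2(f-g),$$
$$f^3g-fg^3=g(f-g)^2(f+2g)+2g^3(f-g),$$

and both expressions have non-negative integrals.

Sum over the inputs, using (10) for Markov inputs and $\kappa_4\ge0$ for Lévy processes. This gives $E\{X_iX_j^2\}\le\beta E\{X_i^2X_j\}$, and the analogous inequality for fourth cumulants with factor $\beta^2$. These cumulants are positive, because $k>0$ on $(0,\infty)$. Standardization completes the proof. ■

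As an example, take a polytree with $a_{jj}=-1$, identically distributed inputs with $\kappa_3>0$, and $\sum_{i\ne j}a_{ji}^2\le1/2$ for all $j$. Let $\sigma_0^2$ be the variance of an isolated node. The parents of any node are independent, so

$$\sigma_0^2\le\sigma_j^2\le\sigma_0^2+\sum_{i\ne j}a_{ji}^2\sigma_i^2.$$

By induction, $\sigma_j^2<2\sigma_0^2$ for all $j$. Every connection then has $\gamma<1$, and the whole network is oriented correctly.

### 4.3 Cyclic and Confounded Connections

Hyvärinen and Smith argued informally that weak cycles should have little effect on pairwise measures. The next theorem gives a version of this statement that is uniform in the filter and in the size of the network.

**Theorem 5** *Let $\mathbf A=\mathbf B-\mathbf I$, where $\mathbf B\ge0$ has zero diagonal and row sums at most $\epsilon>0$. Let the inputs be identically distributed with $\kappa_3>0$. If $b_{ji}\ge8\epsilon^2$ and $b_{ij}=0$, then $\tilde R_{c3}>0$.*

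**Proof** Put $p=\psi*e_1$ and $\mathbf T=(\mathbf I-\mathbf B)^{-1}$. The response of $X_i$ to $u_s$ is

$$F_{is}=\sum_{n\ge0}[\mathbf B^n]_{is}\,e_1^{*n}*p,$$

which is $T_{is}$ times an average of translates of $p$. For white inputs, Hölder's inequality gives

$$E\{X_iX_j^2\}\le\kappa_3\sum_sT_{is}T_{js}^2\int p^3.$$

Since $p(t)\ge e^{-s}p(t-s)$ for $s\ge0$, we also have

$$E\{X_i^2X_j\}\ge\kappa_3b_{ji}\int p^2(e_1*p)\ge\frac{\kappa_3b_{ji}}3\int p^3.$$

By (10), the resulting bound on the ratio of these moments holds for Markov inputs too.

Let $\sigma_0^2$ be the variance of $p*u_j$. The inputs have non-negative autocovariance and $F_{jj}\ge p$, so $\sigma_j\ge\sigma_0$. Minkowski's inequality gives $\sigma_i^2\le\sigma_0^2\sum_sT_{is}^2$.

The assumptions force $\epsilon\le1/8$. Hence $\mathbf T-\mathbf I$ has row sums at most $8\epsilon/7$, and $\mathbf T-\mathbf I-\mathbf B$ has entries at most $8\epsilon^2/7\le1/56$. Separating the term $s=j$, we get

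$$\sum_sT_{is}T_{js}^2\le\frac{8\epsilon^2}7\Big(\frac{57}{56}\Big)^2+\frac{57}{56}\Big(\frac{8\epsilon}7\Big)^2<2.52\,\epsilon^2.$$

Similarly, $\sigma_i^2/\sigma_j^2\le(57/56)^2+1/49<1.03^2$. Therefore $q_3<3\cdot2.52\cdot1.03/8<1$. ■

## 5. Estimation in Case of Arbitrary Delays

Section 2.7 showed that one extra lag can reverse the third-order measure. This cannot happen when the cause is itself an unfiltered Markov input, such as a switching variable.

**Theorem 6** *Let $X$ be a Markov input with $\kappa_3\ne0$. Let*

$$Y(t)=c\int X(t-s)\,k(ds)+D(t),$$

*where $c\neq0$, $k$ is any probability measure on the real line, and $D$ is independent of $X$. Then $|q_3|\le\sqrt\eta$. Hence $\tilde R_{c3}$ has the sign of $\mathrm{skew}(x)$ whenever $\sigma_D>0$.*

**Proof** Let $S=\int X(-s)\,k(ds)$, and let $s,s'$ be independent draws from $k$. The range of the three points $0,s,s'$ equals $(|s|+|s'|+|s-s'|)/2$. By (4) and the Cauchy–Schwarz inequality,

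$$\frac{E\{X(0)S^2\}}{\kappa_3}=E\,e^{-\lambda(|s|+|s'|+|s-s'|)/2}\le E\,e^{-\lambda|s|}\,\big(E\,e^{-\lambda|s-s'|}\big)^{1/2}=\frac{E\{X(0)^2S\}}{\kappa_3}\,\frac{\sigma_S}{\sigma_X}.$$

Thus $|q_3|\le|c|\sigma_S/\sigma_Y=\sqrt\eta$, and (3) gives the sign. ■

Negative lags are allowed here. The measure is thus correct even when recording delays make the effect appear before its cause.

## 6. Conclusion

The cumulant-based measures were introduced as tools for analyzing a likelihood ratio. We have shown that they are correct in dynamical models where the likelihood ratio itself can fail. Table 1 collects the guarantees.

| Setting | Filter | Input | Guarantee |
|---|---|---|---|
| Direct connection | PF$_3$ | White, aggregated or Markov | $\lvert q_3\rvert\le2\lvert\rho\rvert/(1+\rho^2)$, sharp |
| Direct connection | PF$_3$ | White | $q_4\le\eta$ |
| Unconfounded connection in a network | Non-negative | White or Markov | $q_3\le\gamma$ |
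| Weak network with cycles and confounding | Non-negative | White or Markov, identically distributed | $q_3<1$ if $b_{ji}\ge8\epsilon^2$ and $b_{ij}=0$ |
| Arbitrary delays | None on the cause | Markov | $\lvert q_3\rvert\le\sqrt\eta$ |

Table 1: Guarantees for the cumulant-based measures. A ratio below one in absolute value gives the correct direction.

All results concern population quantities. They imply consistency whenever the sample moments converge, for example with independent snapshots.

The results do not cover the robust nonlinearities of Hyvärinen and Smith, filters with a negative undershoot, or nonlinear haemodynamics. They therefore treat a linear idealization of the fMRI simulations. For a directly coupled pair in that idealization, the third-order measure is correct however slow the connection is.
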